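# Whole-Grid Equivalence of Separated, Bounded-Depth GPU Kernels Is Regular in the Tensor Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalence checker of Driscoll et al. examines one thread block at one tensor shape, executing every instruction. We give a sound and complete procedure for the whole grid and all shapes. Our kernels have static, nested parallelism and address tensors by coordinates, using affine and bitwise arithmetic. They compute over the reals with division and nested exponentials, and `max` is treated as an arbitrary associative, commutative, idempotent operation. We assume bounded dataflow depth, where a whole accumulation loop has constant depth. We also assume *separation*, which roughly says that no accumulator merges unboundedly many like terms or different denominators.

Under these assumptions, the shapes at which two kernels are race free and equivalent form a regular language, and its automaton is computable. Equivalence at all shapes is therefore decidable. After this one-time, possibly very expensive construction, a shape is checked in time logarithmic in its dimensions. The class includes swizzled split-K matrix multiplication, convolution, online-softmax attention, and any fixed number of residual attention layers without layer normalization. Dropping either assumption, or interpreting a single `max` exactly, makes equivalence at all shapes undecidable.

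## 1 Introduction

An optimized GPU kernel is written once and then launched on tensors of many sizes. Its author needs to know exactly which shapes make it compute the same function as the reference.

Driscoll et al. [1] answer this for one shape and one thread block (CTA). Their checker, Volta, executes both kernels symbolically and compares the outputs over the reals. They note that repeating this for every CTA may be intractable. Optimizations that move work between CTAs are outside their scope, and their completeness proof excludes nested exponentials. Later systems reduce the cost by matching or rewriting reductions, or by proving representative cases [2–4]. To our knowledge, none has a completeness theorem for symbolic shapes. In general the problem is undecidable, even for affine loop programs [5].

We show that, for a large class of ML kernels, the real arithmetic can be eliminated from the question altogether. The obstacle is that two kernels may agree only through cancellations among reductions of symbolic length, including cancellations inside exponents and denominators. Our main technical result is an exact zero test whose every step is a first-order query about a list of terms. Such a test can be run once for all shapes and all threads. It returns a formula about index arithmetic alone, which Büchi's theorem converts to a finite automaton.

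We assume data-independent control flow and addresses, properly nested barriers, and no products of two symbolic integers. We treat `max` abstractly, using the same laws as Volta's canonicalizer. Within this model, the contributions are as follows.

- A checker, with a depth limit and a merging limit, that answers *equivalent*, answers *inequivalent*, or aborts. Both answers are always correct, and each outcome holds on a computable regular set of shapes (Theorems 1–3).
- A proof that fixed limits suffice for separated kernels of bounded depth. This yields the main result, an automaton for the exact set of correct shapes (Theorems 4 and 5).
- Decidability without separation for polynomial kernels of bounded depth (Theorem 6).
- Undecidability when bounded depth, separation, or the abstraction of `max` is dropped (Theorem 7).

The results are theoretical. There is no implementation, and the proof bounds the size of the automaton only by a tower of exponentials.

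Section 2 gives an example and Section 3 gives background. Section 4 presents the algorithm and its guarantees, Section 5 determines its scope, and Section 6 discusses related work.

## 2 Motivating Example

Here is a reference kernel for attention with $N\ge1$ tokens and head dimension $D\ge1$. Arrays other than the inputs start at zero.

```
par i < N:
  for j < N:
    for c < D: S[i,j] += Q[i,c]*K[j,c]
    L[i] += exp(S[i,j])
  for j < N: for c < D: O[i,c] += exp(S[i,j])*V[j,c]/L[i]
```

The optimized kernel uses online softmax with deferred normalization [6]. To spread memory traffic, CTA $b$ visits the key tiles in the order $t\oplus b$, where $\oplus$ is XOR. We abbreviate $T=\lceil N/64\rceil$, $i=64b+r$ and $j=64(t\oplus b)+u$.

```
par b < T: for t < T:
  par r < 64: par u < 64: if i < N and j < N:
    for c < D: S[i,j] += Q[i,c]*K[j,c]
  par r < 64: if i < N:
    M0[i] := M[i]
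    for u < 64: if j < N: M[i] max= S[i,j]
    L[i] *= exp(M0[i]-M[i])
    for c < D: A[i,c] *= exp(M0[i]-M[i])
    for u < 64: if j < N:
      L[i] += exp(S[i,j]-M[i])
      for c < D: A[i,c] += exp(S[i,j]-M[i])*V[j,c]
par i < N: par c < D: O[i,c] := A[i,c]/L[i]
```

CTA 0 is correct at every shape, and the whole grid is correct at $N=512$, $1024$ and $4096$. Nevertheless the kernel is wrong.

Let $s_{ij}$ be the scores, $m$ the final maximum of row $i$, and $J_b$ the set of keys that CTA $b$ visits. The rescaling factors telescope. After cross-multiplication, the difference of the two outputs is

$$\sum_{j\in J_b}\ \sum_{j'<N} e^{s_{ij}+s_{ij'}-m}\,\bigl(V[j,c]-V[j',c]\bigr).$$

A term with $j\ne j'$ can cancel only against the term with $j$ and $j'$ exchanged. So the sum vanishes exactly when $J_b$ contains every key. For the whole grid, the condition is

$$\forall b<T\ \ \forall \tau<T:\quad \tau\oplus b<T .$$

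This formula mentions no real numbers. It holds exactly when $\lceil N/64\rceil$ is a power of two. Our algorithm derives an equivalent formula mechanically.

## 3 Background

### 3.1 Index Arithmetic and Automata

An *index term* is built from natural-number variables and constants. The operations are addition, truncated subtraction, bitwise AND, OR and XOR, and multiplication, division and remainder by a constant. A *formula* is a first-order formula over $\mathbb N$ whose atoms compare index terms. A relation is *definable* if a formula defines it.

Write a tuple of numbers in binary, least significant digits first, padded with zeros to a common length. A relation is *regular* if a finite automaton accepts exactly the representations of its members.

**Fact 1** (Büchi [7]; see [8]). *Every definable relation is regular, and an automaton can be computed from the formula.*

### 3.2 Why This Model?

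We express synchronization by nested parallel loops. A barrier that all threads of a CTA or warp reach at the same program point becomes the boundary between two parallel loops [9]. Registers and shared memory become arrays with extra coordinates for the thread or CTA. No correspondence is assumed between the threads or CTAs of the two kernels.

Tile sizes are constants, while tensor dimensions and grid sizes are symbolic. Index terms express tiling, ragged edges, causal masks, ring buffers and XOR swizzles. They cannot express the flat address $iN+j$ for symbolic $N$, so we write $A[i,j]$.

## 4 Algorithm

The checker builds a circuit for the two kernels and then applies a zero test to its gates. We describe it at a single shape and then show that its whole execution is definable in the shape.

### 4.1 Formal Setting

Values and statements have the following syntax. Here $c$ is rational, $t$ is an index term, $\bar t$ is a tuple of index terms, and $\varphi$ is a quantifier-free formula.

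$$
\begin{aligned}
v ::={}& c \mid A[\bar t] \mid v+v \mid v\cdot v \mid 1/v \mid \exp v \mid \max(v,v) \mid f(v,\dots,v)\\
S ::={}& A[\bar t] := v \mid A[\bar t] \mathrel{+}= v \mid \textsf{atomic } A[\bar t] \mathrel{+}= v \mid A[\bar t] \mathrel{*}= \exp v \mid A[\bar t] \mathrel{\max}= v\\
&\mid S;S \mid \textsf{if }\varphi: S \mid \textsf{for } i<t: S \mid \textsf{par } i<t: S
\end{aligned}
$$

The *shape* $\sigma$ assigns values to the free integer variables. Each kernel has its own memory. The input arrays of both kernels start with the same arbitrary reals, and all other arrays start at zero. One array is the output.

The symbols $f$ and $\max$ are *opaque*. An *interpretation* assigns a real function to each $f$, and an associative, commutative, idempotent operation on $\mathbb R$ to $\max$.

An *instance* is an assignment or update together with loop counters that satisfy its bounds and guards. Two instances are *concurrent* if their counters differ at some common enclosing loop and the outermost such loop is a `par`. All other pairs are ordered as in the *sequential schedule*, which runs each `par` as a `for`. A *schedule* is a total order extending this partial order.

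A *race* consists of two accesses to one cell by concurrent instances, at least one of them a write. We exempt the case in which both accesses are the targets of atomic updates.

**Lemma 1.** *In a race-free kernel, all schedules compute the same operand values and the same final memory.*

*Proof.* Any two schedules are connected by swaps of adjacent concurrent instances. Such instances do not affect each other's operands. Their updates either touch different cells or are real additions to one cell, and so they commute. ∎

Two kernels are **equivalent at $\sigma$** if three conditions hold:

1. both are race free;
2. some choice of inputs and interpretation lets both run without dividing by zero;
3. for every such choice, their outputs agree.

In particular, equivalent kernels agree when $\max$ is the true maximum.

### 4.2 Symbolic Execution

**The circuit.** Fix a shape. The circuit has a gate for each subterm of the operand of each instance. Array subterms are *read gates*. We add a read gate for the content of each instance's target just before that instance. For each output cell that either kernel writes, we also add a final read gate in each kernel.

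To wire a read gate, consider the earlier writes to its cell in the sequential schedule.

- If there are none, the gate is the cell's initial content.
- If the last is an assignment, the gate copies its operand.
- If the last is a `max=`, take the longest run of consecutive `max=` writes ending there. The gate is the $\max$ of their operands and the content before the run.
- Otherwise, take the longest run of consecutive additions and rescalings ending there, numbered from 1. Let $b_0$ be the content before the run, $b_j$ the operand of addition $j$, and $a_l$ the exponent of rescaling $l$. Using auxiliary gates of its own, the read gate computes

$$\sum_j b_j\cdot\exp\Bigl(\sum_{l>j}a_l\Bigr). \tag{1}$$

In (1), $j$ ranges over 0 and the additions, and the exponential is omitted when its sum is empty. The formula follows by induction on the run.

The *depth* of a gate is the length of the longest path from it to a leaf. Sum and $\max$ gates have unbounded fan-in, so an accumulation of any length adds only constant depth.

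**Lemma 2.** *Race freedom is definable. Gates can be coded by integer tuples of fixed length so that the set of gates, their operations and their arguments are definable, with $\sigma$ as a parameter.*

*Proof.* Code an instance by its statement number and counters. Its validity, the cells it accesses, concurrency and the sequential order are all given by comparisons of index terms. A race is an existential statement about two instances.

The last write before a read is an earlier write with no other write to that cell in between. A write belongs to the run ending there if it has the right kind and no write of another kind to that cell lies between them. Every gate is determined by a position in the text, a constant-size label, and at most two instances or cells. ∎

**Expressions.** An *expression* is a finite tree generated by

$$e ::= c\mid x\mid e\cdot e\mid e^{-1}\mid \exp e\mid \textstyle\sum(e_1,\dots,e_r),\qquad c\in\mathbb Q,\ r\ge0 .$$

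It defines an analytic function on the open set where it does not divide by zero. It is *well formed* if this domain is nonempty. Two expressions are *equal* if their difference vanishes on its domain.

Each variable has a positive integer *level*, and expressions without variables have level 0. If $e$ has level $k\ge1$, then $\exp e$ has level $k+1$. Every other node has the largest level of its children. A *layering* $\lambda$ assigns a level to each input array. It affects only whether the checker aborts.

**The checker.** The parameters are a layering $\lambda$, a depth limit $d$ and a merging limit $w$. The limit $w$ is used by the test $\mathrm{Zero}$ of Section 4.4, which may abort. Whenever a step makes several calls, it aborts if any of them does.

1. If either kernel has a race, answer *inequivalent*. Otherwise, abort if some gate has depth above $d$.
2. For $\delta=0,\dots,d$, give each gate of depth $\delta$ an expression. Input cells become variables, and arithmetic and copy gates apply their operation. Answer *inequivalent* if the argument of an inverse tests as zero. Opaque gates are treated below.
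3. Answer *equivalent* if every pair of final read gates tests as equal, and *inequivalent* otherwise.

To treat the opaque gates of depth $\delta$, first compare every two gates of smaller depth that are opaque or are arguments of opaque gates. Order gates by depth and then by code.

An $f$-gate is *named* by the first $f$-gate that has equal arguments.

A $\max$ gate receives a set of *leaves*. An argument equal to a proper $\max$ gate of smaller depth contributes the leaves of the first such gate. Every other argument is itself a leaf. If all the leaves are equal, the gate copies the first. Otherwise the gate is *proper*, and it is named by the first $\max$ gate whose leaves have the same set of values.

Each name becomes a fresh variable, which is the expression of every gate bearing that name. Its level is the largest level among the arguments of the naming gate, or 1 if that is larger.

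### 4.3 Guarantees

We use two properties of the zero test, both proved in Section 4.4.

Fix the finite set of variables. A real point is *generic* if every expression that is defined and zero there is zero on a neighborhood of it. There are countably many expressions, and an analytic function that is not identically zero on a connected open set has a null zero set. Hence generic points are dense.

**Lemma 3** (Correctness of the Zero Test). *A well-formed expression $e$ is defined at every generic point. Either it vanishes on its whole domain, or it is nonzero at every generic point. If $\mathrm{Zero}(e)$ does not abort, it reports which.*

To describe all shapes at once, we use *schemas*:

$$E ::= c\mid x_k[\bar t]\mid E\cdot E\mid E^{-1}\mid\exp E\mid \sum_{\bar z:\,\varphi}E\mid \textsf{if }\varphi\textsf{ then }E\textsf{ else }E\mid \textsf{let }\bar z=\textsf{first }\varphi\textsf{ in }E .$$

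Here $\varphi$ is any formula, $x_k[\bar t]$ is the level-$k$ variable with code $\bar t$, and tuples are ordered lexicographically. Given values for its free integer variables, a schema denotes an expression, provided its sums are finite and its `first` tuples exist.

**Lemma 4** (Definability of the Zero Test). *Given $w$ and a schema $E$, one can compute formulas for "$\mathrm{Zero}(E)$ aborts" and "$\mathrm{Zero}(E)$ reports zero". They are correct whenever $E$ denotes a well-formed expression.*

We now relate expressions to executions. First, every execution is an instance of the symbolic one.

**Lemma 5.** *Take inputs and an interpretation under which neither kernel divides by zero. Give each fresh variable the real value of its naming gate. Then every expression that the checker assigns to a gate evaluates to that gate's real value.*

*Proof.* Induct on depth. Arithmetic and copy gates are immediate. Gates that test as equal have the same real value, by Lemma 3 and the induction hypothesis. So an $f$-gate has the same value as its naming gate.

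By associativity, commutativity and idempotence, the value of a $\max$ gate is the $\max$ of the set of its leaves' values. It therefore has the value of its naming gate, or of its first leaf if it is not proper. ∎

Conversely, one execution distinguishes everything that the symbolic execution distinguishes.

**Lemma 6.** *Suppose step 2 finishes without aborting or answering. Then there are inputs and an interpretation under which no division by zero occurs and gates with unequal expressions have different real values.*

*Proof.* Evaluate all gate expressions at a generic point. By Lemma 3 they are defined there, and unequal expressions take different values. It remains to find an interpretation that produces these values.

Define each $f$ on the argument tuples of its gates by the values of their variables, and arbitrarily elsewhere. This is consistent, because gates with the same real arguments have the same name.

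Let $\Lambda$ be the finite set of values of all leaves. No leaf equals the variable of a proper $\max$ gate. Indeed, such a variable would have to occur in the leaf's expression, and the checker would then have replaced the leaf. Also, two proper gates share a variable exactly when their leaves have the same set of values.

Hence there is an injection $\iota$ from the nonempty subsets of $\Lambda$ to $\mathbb R$ with two properties. It sends $\{a\}$ to $a$, and it sends the set of leaf values of each proper gate to the value of that gate's variable.

On the image of $\iota$, interpret $\max$ as union. Place the remaining reals above the image, in their usual order. The result is a semilattice on $\mathbb R$. By induction on depth, every gate takes the value of its expression. ∎

Both answers of the checker are therefore correct.

**Theorem 1** (Soundness). *If the checker answers "equivalent" at $\sigma$, the kernels are equivalent at $\sigma$.*

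*Proof.* The kernels are race free, so by Lemma 1 the circuit describes every schedule. Lemma 6 supplies an execution without division by zero. In every such execution, the outputs agree by Lemmas 3 and 5. ∎

**Theorem 2** (Completeness). *If the checker answers "inequivalent" at $\sigma$, the kernels are not equivalent at $\sigma$.*

*Proof.* A race violates condition 1 of the definition. If the argument of an inverse tests as zero, Lemmas 3 and 5 rule out any execution without division by zero, which violates condition 2. If two outputs test as unequal, Lemma 6 gives an execution violating condition 3. ∎

The next theorem lets us run the checker at all shapes at once.

**Theorem 3** (Regularity). *Given two kernels and $\lambda,d,w$, one can compute a formula and an automaton for the set of shapes at which the checker has each of its three outcomes.*

*Proof.* Step 1 is definable by Lemma 2, since a path of length $d+1$ is described by $d+2$ quantified gates.

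For step 2, we construct by induction on $\delta$ a schema $E_\delta(\sigma,g)$ that denotes the expression of each gate $g$ of depth at most $\delta$. Apply Lemma 4 to $E_{\delta-1}(\sigma,g)$ and to $E_{\delta-1}(\sigma,g)-E_{\delta-1}(\sigma,g')$. This gives formulas for the results of all tests in round $\delta$. Quantifying over the tested gates expresses that the round aborts or answers.

Leaves, properness and names have first-order definitions in terms of these formulas and those of earlier rounds. Levels are bounded in terms of $\lambda$ and $d$, and they are definable by recursion on the schema. We then build $E_\delta$ using `if` for the operation of $g$, `let` for its name or arguments, and $\sum$ for the arguments of a sum gate.

Step 3 is one more application of Lemma 4, under a universal quantifier over output cells. Fact 1 turns the three formulas into automata. ∎

### 4.4 Decision Procedure

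The zero test removes one level at a time. We first establish the algebraic fact behind it.

Fix a generic point $a$. The germs at $a$ of expressions defined there form a field $F$, because a nonzero germ has a nonzero value. This field is closed under $\exp$ and partial derivatives. Let $F_k$ be the subfield given by expressions of level at most $k$, and put $C=F_0$.

The constants of $F$ are exactly $C$. To see this, evaluate an expression with a constant germ at a nearby rational point.

**Fact 2** (Ax [10, Theorem 3]). *Let a field of characteristic zero have derivations $D_1,\dots,D_n$ with common field of constants $C$. Suppose $u_1,\dots,u_m$ are $\mathbb Q$-linearly independent modulo $C$, and nonzero $z_1,\dots,z_m$ satisfy $D_jz_i=z_iD_ju_i$. Then*

$$\operatorname{trdeg}_C C(\bar u,\bar z)\ge m+\operatorname{rank}(D_ju_i).$$

A *$k$-term* is a product $c\,\alpha\,e^h$. Here $c$ and $h$ are expressions of level below $k$, and $\alpha$ is a product of level-$k$ variables. For $k=1$ we require $h=0$. A *$k$-sum* is a list of $k$-terms, read as their sum.

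Two $k$-terms are *alike* if they have the same $\alpha$ up to order and, when $k\ge2$, their exponents differ by an element of $F_{k-2}$.

**Lemma 7.** *Terms $\alpha_ie^{h_i}$, no two of which are alike, are linearly independent over $F_{k-1}$.*

*Proof.* Let $\bar x$ be the $n$ variables. We first show that if $u_1,\dots,u_m\in F$ are $\mathbb Q$-independent modulo $C$, then $\bar x,e^{u_1},\dots,e^{u_m}$ are algebraically independent over $C$.

Fix expressions for the $u_i$. Let $W$ be the $\mathbb Q$-span of $C$, the variables, the $u_i$, and all arguments of $\exp$ in these expressions. Extend the $u_i$ to a basis $u_1,\dots,u_M$ of $W$ modulo $C$.

For $h\in W$, the element $e^h$ is algebraic over $C(e^{\bar u})$. So every element of $W$ is algebraic over $C(\bar x,e^{\bar u})$. The Jacobian of $\bar u$ has rank $n$, because $W$ contains the variables. By Fact 2, the field $C(\bar x,e^{\bar u})$ has transcendence degree at least $M+n$. This is its number of generators, so they are algebraically independent.

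Now suppose $\sum c_i\alpha_ie^{h_i}=0$ with $c_i\in F_{k-1}$. The case $k=1$ is clear, so let $k\ge2$. The $c_i$ are rational functions over $C$ of the variables of level below $k$ and of finitely many $e^g$ with $g\in F_{k-2}$.

Let $W'$ be the span of $C$, these $g$, and the $h_i$. Choose a basis $\bar v$ of $W'$ modulo $W'\cap F_{k-2}$, and a basis $\bar u$ of $W'\cap F_{k-2}$ modulo $C$. Scale them so that every $g$ and $h_i$ has integer coordinates. Let $K$ be generated over $C$ by $e^{\bar u}$ and the variables of level below $k$.

Then each $c_i$ lies in $K$. Each $\alpha_ie^{h_i}$ is a nonzero element of $K$ times a Laurent monomial in $e^{\bar v}$ and the level-$k$ variables. These monomials are distinct, because no two terms are alike. By the first part they are independent over $K$, so every $c_i$ is zero. ∎

**The procedure.** $\mathrm{Zero}(e)$ runs $\mathrm{Zero}_k(e)$, where $k$ is the level of $e$.

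$\mathrm{Zero}_0$ evaluates its input from the leaves upward. It **aborts** if a sum has more than $w$ nonzero summands, or if it meets the exponential of a nonzero constant. Thus it handles only rational numbers.

For $k\ge1$ there are four routines.

**$\mathrm{Collect}_k(P)$** groups the terms of a $k$-sum into classes of alike terms. For $k\ge2$, it compares exponents by calling $\mathrm{Lower}_{k-1}(h-h')$. A class whose first member is $c_0\alpha e^{h_0}$ gets the monomial $\mu=\alpha e^{h_0}$ and the coefficient

$$P_\mu=\sum c\cdot\exp\bigl(\mathrm{Lower}_{k-1}(h-h_0)\bigr).$$

The sum is over the members $c\,\alpha\,e^h$ of the class. The exponential is omitted if $k=1$ or if $\mathrm{Zero}_{k-1}(h-h_0)$ reports zero. Each $P_\mu$ has level below $k$. To *test* a $k$-sum is to collect it and check with $\mathrm{Zero}_{k-1}$ that every coefficient is zero.

**$\mathrm{Flatten}_k(e)$** takes an expression of level at most $k$ and returns $k$-sums $P,Q$ with $e=P/Q$ and $Q\ne0$.

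- An expression of lower level, a level-$k$ variable, or a level-$k$ exponential becomes a single term over 1.
- For a product, multiply the numerators and the denominators term by term, without merging.
- For an inverse, exchange numerator and denominator.
- For a sum, flatten each summand to $P_i/Q_i$. Discard those whose $P_i$ tests as zero. Group the rest by testing $Q_i-Q_j$, and **abort** if there are more than $w$ groups. Otherwise let $D_1,\dots,D_r$ be the first denominators of the groups, and let $s(i)$ be the group of summand $i$. Return

$$P=\sum_iP_i\prod_{s\ne s(i)}D_s,\qquad Q=\prod_sD_s .$$

**$\mathrm{Zero}_k(e)$** flattens $e$ and tests its numerator.

**$\mathrm{Lower}_k(e)$** returns an expression of level below $k$ that equals $e$, or reports that none exists. It flattens $e$ to $P/Q$ and collects $P$ and $Q$, using the classes and monomials of their concatenation. It finds the first $\nu$ with $Q_\nu\ne0$. If $P_\mu Q_\nu-P_\nu Q_\mu=0$ for every $\mu$, it returns $P_\nu Q_\nu^{-1}$. Otherwise it reports none. All these tests use $\mathrm{Zero}_{k-1}$.

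The *unlimited* procedure is the same, except that it never aborts and compares real constants exactly. We use it only in proofs and definitions. A run that does not abort agrees with it.

*Proof of Lemma 3.* We show by induction on $k$ that the unlimited routines are correct in $F$. Level 0 is evaluation.

$\mathrm{Collect}_k$ calls only lower-level routines, and it gives $P=\sum P_\mu\mu$. By Lemma 7, $P=0$ exactly when every $P_\mu=0$. Correctness of $\mathrm{Flatten}_k$ follows by induction on the expression, and that of $\mathrm{Zero}_k$ follows at once. For $r\in F_{k-1}$, Lemma 7 shows that $P=rQ$ exactly when $P_\mu=rQ_\mu$ for all $\mu$. This is what $\mathrm{Lower}_k$ checks.

The routines never mention the point $a$. By induction on its height, an expression defined at one generic point is therefore defined at all of them, and it is zero at all or at none. A nonempty open domain contains a generic point. If the expression is zero at all generic points, it vanishes on its domain by density and continuity. ∎

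*Proof of Lemma 4.* Represent a list by a formula for its index tuples, ordered lexicographically, together with a schema for the item at each tuple. A $k$-term is a triple of schemas. This representation is effectively closed under the following operations.

- To concatenate two lists, prefix a tag coordinate and pad with zeros.
- To form all pairs, or to flatten a list of lists, concatenate the index tuples.
- To filter by a definable property, add a conjunct.
- To select the first item, use `let`.

Statements that all items, some item, or more than $w$ items have a definable property are formulas. The level of a denoted expression is definable by recursion on its schema. The length of $\alpha$ in a term schema is bounded, so equality up to order is a finite disjunction.

We show that every routine maps schemas to schemas, with formulas for its answer and for aborting. Induct on $k$.

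For $\mathrm{Zero}_0$, induct on the schema. The values reached without aborting lie in a computable finite set of rationals, and each is reached under a definable condition. For a sum, this holds because it has at most $w$ nonzero summands, which we can name with quantifiers. The other cases are immediate.

For $k\ge1$, treat list indices as additional free variables in calls to lower-level routines. Being alike is then a definable relation on pairs of indices. The first members of the classes form a filtered list, and each $P_\mu$ is a sum over a filtered list. This handles $\mathrm{Collect}_k$ and the testing of $k$-sums.

For $\mathrm{Flatten}_k$, induct on the schema, passing `if` and `let` through. In the sum case, discarding and grouping are definable by the preceding paragraph. Branch on the number $r\le w$ of groups, and bind their first members by $r$ nested `let`s. Then $P$ and $Q$ are formed by a bounded number of list operations.

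$\mathrm{Zero}_k$ and $\mathrm{Lower}_k$ are compositions of these operations. ∎

## 5 Scope

It remains to show that fixed limits suffice at all shapes for the kernels of interest.

### 5.1 Separated Kernels

In an ML reduction, each summand typically carries its own input element, weight or attention score. We now make this precise. Fix a shape and a layering, and consider the gate expressions assigned by the unlimited checker.

For each $k\ge2$, choose a set $S_k\subseteq F_{k-1}$ of *scores* and a $\mathbb Q$-subspace $U_k\subseteq F_{k-1}$ of *shifts*. We require that $U_k\cap F_{k-2}=0$ and that $S_k$ be $\mathbb Q$-linearly independent modulo $U_k+F_{k-2}$.

Suppose the exponent of a $k$-term is a sum of scores plus a shift. Its multiset of scores is then unique. The *tag* of the term consists of this multiset and the multiset of variables in $\alpha$. At level 1, tags have no scores.

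The circuit is **$b$-separated** if scores and shifts can be chosen so that the following conditions hold.

1. The argument of each exponential gate of level $k\ge2$ is a sum of at most $b$ scores from $S_k$ and a shift from $U_k$. Exponential gates of level 0 have argument 0.
2. Each sum gate of level 0 has at most $b$ nonzero summands.
3. Take any sum gate of level $k\ge1$ with more than $b$ summands, and flatten its nonzero summands at level $k$. They have at most $b$ different denominators, and their numerators together contain at most $b$ terms with any one tag.

The definition concerns only the gates of the kernels. The next theorem shows that it also controls every auxiliary expression that the checker creates.

**Theorem 4.** *For all $\lambda,d,b$ there is a $w$ such that the checker does not abort on any $b$-separated circuit of depth at most $d$.*

*Proof.* Call an expression *$m$-small* if it is a tree of at most $m$ nodes, without exponentials, whose leaves are gate expressions or rational constants. The checker calls $\mathrm{Zero}$ only on $m$-small expressions, for an absolute constant $m$.

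We prove the following by induction on $k$. For every $m$ there are $w$ and $m'$ such that $\mathrm{Zero}_k$ and $\mathrm{Lower}_k$ do not abort on $m$-small inputs, and $\mathrm{Lower}_k$ returns only $m'$-small expressions. Below, "bounded" and "small" refer to bounds depending only on $\lambda,d,b,k,m$.

At level 0 only $\mathrm{Zero}_0$ is involved, and the claim follows from conditions 1 and 2.

For $k\ge1$, call a $k$-sum *thin* if:

- its coefficients and exponents are small;
- its terms have tags of bounded size; and
- each tag occurs a bounded number of times.

A concatenation of boundedly many thin sums is thin. So is a product of two thin sums, because a bounded multiset splits into two parts in boundedly many ways.

Consider collecting a thin sum. The comparisons of exponents are lower-level calls on small expressions, so they do not abort. If two exponents differ by an element of $F_{k-2}$, independence forces their scores to agree. Their shifts then agree too, since $U_k\cap F_{k-2}=0$. Thus alike terms have the same tag and equal exponents. Each class has bounded size, and its coefficient contains no new exponential. The coefficients are therefore small, and testing them does not abort.

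Next, flattening any subexpression of the input gives thin sums without aborting. We induct on its height, which is bounded. Single terms are thin by condition 1. Products and inverses preserve thinness. In a sum, all tests are on thin sums and so do not abort. A sum with boundedly many summands is handled by the closure properties above.

Any other sum that is expanded is a level-$k$ gate covered by condition 3. It has at most $b$ groups, and the numerators in each group form a thin sum. Multiplying by the other denominators and concatenating the groups preserves thinness.

Finally, $\mathrm{Zero}_k$ and $\mathrm{Lower}_k$ collect thin sums. Each expression that they test or return combines at most four of the resulting coefficients, so it is small. ∎

We can now state the main result. The parameters in its hypothesis need not be supplied to the algorithm.

**Theorem 5** (Whole-Grid Equivalence). *Let $\Pi$ be a definable set of shapes. Suppose there are $\lambda,d,b$ such that, at every race-free shape in $\Pi$, the circuit of two kernels has depth at most $d$ and is $b$-separated.*

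*Then, from the kernels and $\Pi$ alone, one can compute a deterministic automaton for the shapes in $\Pi$ at which the kernels are equivalent. In particular, equivalence throughout $\Pi$ is decidable. Once the automaton is built, a shape with dimensions at most $N$ is checked in $O(\log N)$ steps.*

*Proof.* Enumerate triples $(\lambda,d,w)$. For each, use Theorem 3 to decide whether the checker aborts anywhere in $\Pi$. By Theorem 4, some triple has no aborts. For that triple, Theorems 1 and 2 show that the automaton for "equivalent", intersected with $\Pi$, accepts exactly the required shapes. Inclusion of regular languages is decidable, and a deterministic automaton reads each digit once. ∎

The hypothesis holds for the following workloads, with all dimensions symbolic and positive. Each has a fixed number of stages made of copies, elementwise operations and accumulations, so its depth is bounded.

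**Matrix multiplication, convolution and summation.** Give every input level 1. There are no exponentials or denominators. Separation holds if no accumulator receives the same monomial more than $b$ times. Tiling, swizzling, zero padding and split-K with atomic additions preserve this property. So do bugs that omit terms or repeat them a bounded number of times.

**Attention.** In Section 2, give $Q,K,V$ level 1. Take $S_2=\{s_{ij}\}$, and let $U_2$ be spanned by the $\max$ variables. The scores are independent because they have disjoint sets of monomials. Every $\max$ gate is proper, since its leaves include the initial 0 and a score.

There are three kinds of long sum.

- A dot product contains each monomial once.
- The nonzero rescaling exponents in (1) contain each $\max$ variable at most twice, because the set of leaves only grows.
- A softmax accumulator contains each score once and has a single denominator.

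The same argument covers causal and sliding-window masks.

**Stacked attention.** Consider a fixed number of layers of the form

$$X\ \mapsto\ X+\sum_h \operatorname{softmax}\bigl(XW_h^Q\,(XW_h^K)^\top\bigr)\,XW_h^V\,W_h^O .$$

Each layer has its own weights and uses naive or online softmax, with $W^O$ applied last. The number of heads is symbolic, and $X$ has at least two columns.

If the layer's input has level $k$, give $W^Q,W^K,W^V$ level $k+1$ and $W^O$ level $k+3$. The exponentials have level $k+2$. Use the layer's attention scores as scores and the span of its $\max$ variables as shifts. Projections and dot products are tagged by weights, and the softmax sums are as before. In the sum over heads, the different denominators have lower level than $W^O$, so they stay inside coefficients.

It remains to check that the scores are independent. A rational combination of them is homogeneous linear in $W^Q$, whereas elements of $U_{k+2}+F_k$ do not depend on $W^Q$. A combination lying in that space is therefore zero. Now set every earlier $W^O$ to zero, which is allowed because all denominators are positive. The layer's input becomes the original $X$. The monomial $X_{i1}X_{j2}(W^Q_h)_{11}(W^K_h)_{21}$ then occurs only in the score indexed by $(h,i,j)$. So the combination is trivial.

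### 5.2 Polynomial Kernels

A kernel is *polynomial* if it uses no inverse, exponential, rescaling or opaque operation. For such kernels, counting replaces separation.

**Theorem 6.** *For polynomial kernels whose depth is bounded on a definable set $\Pi$, equivalence throughout $\Pi$ is decidable. After preprocessing, a shape in $\Pi$ with dimensions at most $N$ is checked with $O(\log N)$ arithmetic operations on $O(\log N)$-bit numbers.*

*Proof.* Race freedom is regular by Lemma 2. Find a depth bound by enumeration. For $\sigma\in\Pi$, expand the difference at each output cell into a definable list of terms $c\,\alpha$, without merging. The constants $c$ come from a computable finite set.

Let $\Delta(\sigma)$ be the sum of $cc'$ over ordered pairs of terms with the same output cell and the same monomial. Put $\Delta=0$ outside $\Pi$. Then $\Delta(\sigma)$ is the sum of the squared coefficients of the output differences. For $\sigma\in\Pi$, it vanishes exactly when the outputs agree.

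Thus $\Delta$ is a rational linear combination of finite counts $\#\{\bar z:R(\sigma,\bar z)\}$ with $R$ regular. Take a deterministic automaton for $R$ with $s$ states. A witness $\bar z$ has at most $s$ more digits than $\sigma$, since otherwise pumping gives infinitely many witnesses.

Let $M_a[p,q]$ count the digit tuples of $\bar z$ that lead from state $p$ to state $q$ when the digit tuple of $\sigma$ is $a$. If $\sigma$ has digit tuples $a_1,\dots,a_n$, the count is

$$u^\top M_{a_1}\cdots M_{a_n}M_0^{\,s}\,v,$$

where $u$ and $v$ indicate the initial and accepting states. Direct sums give a representation $\Delta(\sigma)=u'^\top M'_{a_1}\cdots M'_{a_n}v'$, which proves the time bound.

Finally, $\Delta$ vanishes everywhere exactly when $u'$ is orthogonal to the smallest subspace that contains $v'$ and is closed under the $M'_a$. This is decidable by linear algebra. ∎

### 5.3 Limits

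The depth bound, separation and the abstraction of `max` are each needed for Theorem 5.

**Theorem 7.** *Equivalence at all shapes is undecidable for each of the following classes:*

1. *separated pairs with no depth bound;*
2. *pairs of bounded depth that need not be separated;*
3. *separated pairs of bounded depth with a single `max`, interpreted as the true maximum.*

*Proof.* (1) Encode a Turing machine with a one-way tape as a cellular automaton. Use integer symbols, with 0 for blank. Arrange that cell 1 eventually holds a symbol $h$, and keeps it, exactly when the machine halts. Interpolate the local rule by a rational polynomial $\rho$ with $\rho(0,0,0)=0$.

One kernel runs $N$ steps, using assignments, and outputs a polynomial indicator of whether cell 1 holds $h$. All its sums are binary, so it is 2-separated. It is equivalent to the zero kernel at all shapes exactly when the machine never halts.

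(2) The loop `for i < N: n += 1` turns a dimension into a real value at constant depth. So, for any integer polynomial $p$, a kernel of bounded depth computes $p(\sigma)\cdot(1/p(\sigma))$. It is equivalent to the constant 1 at all shapes exactly when $p$ has no zero in the natural numbers. This is undecidable [11].

(3) Regard an input array as a table of $N$ steps of the automaton in (1). Let $V$ be the sum of the squares of the following polynomials:

- $\prod_s(x-s)$ for each entry $x$, where $s$ ranges over the symbols;
- each interior entry minus $\rho$ of its three predecessors;
- each initial or boundary entry minus its required symbol;
- the final entry of cell 1 minus $h$.

Only boundedly many of these have constant terms, and each variable occurs in boundedly many. Hence $V$ is computed by a separated kernel of bounded depth.

By continuity of $\rho$, there is a computable rational $\varepsilon>0$, independent of $N$, with the following property. Whenever $V<\varepsilon$, rounding the entries gives a valid halting table. Conversely, a halting table has $V=0$. So $\max(0,\varepsilon-V)$ is identically zero at all shapes exactly when the machine never halts. ∎

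## 6 Related Work

Our starting point is Volta [1]. From it we take static control flow, the real-number model, and the flattening of maxima. Volta operates on PTX and supports barriers on arbitrary subsets of threads, which our language does not. Li and Wu [12] give a randomized identity test for explicit circuits with one layer of exponentials.

Among later systems, SentryWard [2] is the closest. It keeps reductions compact, matches their bodies, and uses generating functions to check how often each term occurs. TensorLean [3] rewrites tiled and masked reductions and sends index equalities to an SMT solver. Racer [4] reduces shapes and proves representative output cells. At the tensor level, Prism [13] uses equational axioms and TensorRight [14] uses hints to match reductions. These are working systems, and some handle asynchronous features that we omit. Our contribution is completeness, including an exact description of the correct shapes.

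Lemma 2 adapts Feautrier's array dataflow analysis [15] to bitwise indices. Equivalence of affine recurrences is undecidable [5], and Theorem 7(1) is a version of that fact. Incomplete procedures exist for affine programs, both with recurrences [16] and with reductions [17].

Lemma 7 is a standard consequence of Ax's theorem, and analyzing exponential expressions level by level is classical [18, 19]. The list manipulations in Lemma 4 follow the translation of nested queries into flat ones [20]. The new step is a zero test that is exact for division and nested exponentials and also stays first-order on reductions of unbounded length. Theorem 6 applies known results on counting with automata [21] and on weighted automata [22].

## 7 Conclusion and Future Work

For separated kernels of bounded depth, with `max` treated abstractly, equivalence over the reals reduces exactly to a statement about index arithmetic. One finite automaton then accounts for every thread, schedule and shape.

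Some useful kernels fall outside Theorem 5. Renormalizing the output after every tile, as in the original FlashAttention, gives unbounded depth. A two-pass variance over a symbolic length merges unboundedly many like terms. Column sums of an attention matrix merge unboundedly many denominators, and we do not know whether that restriction alone can be lifted. Building the automata at practical cost also remains open.

## References

1. B. Driscoll, K. Dubey, A. Wei, N. Kayal, R. Sharma, A. Aiken. Equivalence Checking of ML GPU Kernels. arXiv:2511.12638.
2. M. Wu et al. SentryWard: Formal Verification of Warp-Specialized GPU Kernels. arXiv:2611.33817.
3. W. Qiang, G. Yang, Y. Rong, R. Gu. TensorLean: Formal Verification of Production GPU Kernels. arXiv:2612.05654.
4. T. T. Vu, C. Tan. Racer: Hunting GPU Kernel Bugs with Symbolic Equivalence Checking. arXiv:2610.28429.
5. D. Barthou, P. Feautrier, X. Redon. On the Equivalence of Two Systems of Affine Recurrence Equations. Euro-Par, 2002.
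6. T. Dao. FlashAttention-2: Faster Attention with Better Parallelism and Work Partitioning. ICLR, 2024.
7. J. R. Büchi. Weak Second-Order Arithmetic and Finite Automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.
8. V. Bruyère, G. Hansel, C. Michaux, R. Villemaire. Logic and $p$-Recognizable Sets of Integers. *Bull. Belg. Math. Soc.* 1, 1994.
9. J. Stratton, S. Stone, W. Hwu. MCUDA: An Efficient Implementation of CUDA Kernels for Multi-core CPUs. LCPC, 2008.
10. J. Ax. On Schanuel's Conjectures. *Ann. of Math.* 93, 1971.
11. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
12. J. Li, M. Wu. Identity Testing for Circuits with Exponentiation Gates. ITCS, 2026. arXiv:2506.04529.
13. M. Wu, X. Jiang, O. Padon, Z. Jia. Prism: Symbolic Superoptimization of Tensor Programs. arXiv:2604.15272.
14. J. Arora et al. TensorRight: Automated Verification of Tensor Graph Rewrites. POPL, 2025.
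15. P. Feautrier. Dataflow Analysis of Array and Scalar References. *Int. J. Parallel Programming* 20, 1991.
16. S. Verdoolaege, G. Janssens, M. Bruynooghe. Equivalence Checking of Static Affine Programs Using Widening to Handle Recurrences. *ACM TOPLAS* 34, 2012.
17. G. Iooss, C. Alias, S. Rajopadhye. On Program Equivalence with Reductions. SAS, 2014.
18. R. H. Risch. Algebraic Properties of the Elementary Functions of Analysis. *Amer. J. Math.* 101, 1979.
19. L. van den Dries. Exponential Rings, Exponential Polynomials and Exponential Functions. *Pacific J. Math.* 113, 1984.
20. L. Wong. Normal Forms and Conservative Extension Properties for Query Languages over Collection Types. *J. Comput. Syst. Sci.* 52, 1996.
21. É. Charlier, N. Rampersad, J. Shallit. Enumeration and Decidable Properties of Automatic Sequences. *Int. J. Found. Comput. Sci.* 23, 2012.
22. M.-P. Schützenberger. On the Definition of a Family of Automata. *Information and Control* 4, 1961.
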